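# Emergence of the Stationary Multiday User Equilibrium in Route Choice under Constant Supply: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuters who plan several days ahead and dislike switching routes generate the traffic pattern that Wu, Yin, and Lynch call a multiday user equilibrium. The main asymptotic result of that work concerns logit route choice with constant supply and continuous, strictly increasing link travel times. Over a long horizon, the link flow on either the first day or the middle day is close to the stationary flow. This paper derives the result from one scalar inequality, which says that a bounded sequence falls each day by at least a fixed multiple of its square. The argument also removes the alternative, since closeness holds on every day far enough from both ends of the horizon. A short addition gives exponential convergence of path flows and policies in the same model, for link travel times that are only continuous and nondecreasing. Brief proofs of the accompanying results on existence and between-day variations are included.

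## 1. Introduction

The equilibrium of Wardrop (1952) describes travelers who each make a single choice. Wu, Yin, and Lynch (2022), henceforth WYL, consider commuters who plan a sequence of daily choices and pay for each switch. The steady state of this game, the multiday user equilibrium (MUE), is a cycle of daily flow patterns. The patterns within a cycle can differ even when supply never changes, so it is natural to ask whether a single pattern can still represent the system.

The main asymptotic result of WYL, their Proposition 9, answers this question for route choice with constant supply and continuous, strictly increasing link travel times. On a long horizon $\{0,\dots,2k-1\}$, the link flow on day $0$ or on day $k$ is close to that of a stationary MUE (s-MUE). Their proof rests on seven lemmas and on several results of Gomes, Mohr, and Souza (2010).

A much shorter argument is available. Let $A_n$ be the usual pairing between the deviations of the value function and of the distribution from their stationary counterparts on day $n$. Taking the logarithm of the logit formula shows that $A_n$ is bounded and that

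$$A_n-A_{n+1}\ \ge\ D(x_n)+cA_{n+1}^2 .$$

Here $c>0$, and $D(x_n)$ is positive unless the link flow $x_n$ is the stationary one. Thus $A_n$ is monotone and its squares have a bounded sum, which forces it to be small away from both ends. Its daily decrease is then small as well, and so is $D(x_n)$.

Our contributions are these:

- We prove the emergence result under the assumptions stated by WYL, and show that the day-$k$ alternative always holds (Proposition 4). The proof needs no Hessian estimate, strong monotonicity, uniqueness theorem, or decay lemma.
- For the same model with continuous, nondecreasing link travel times, we obtain an exponential rate for path flows and policies, and uniqueness of the s-MUE (Proposition 5).
- We give brief proofs of existence for continuous costs (Propositions 1 and 3). We also reprove that a uniform switching penalty causes between-day variations under constant supply, outside the trivial cases identified by WYL (Proposition 2).

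Section 2 reviews earlier work, and Sections 3 and 4 recall the model and the MUE. Section 5 states the results for constant supply, and Section 6 concludes. All proofs are in the Appendix. Its only outside tools, beyond calculus, are the nonnegativity of relative entropy and, for existence, Brouwer's fixed-point theorem.

## 2. Related Work

### 2.1 Discrete-Time Mean-Field Games

The closest earlier works are WYL and Gomes, Mohr, and Souza (2010). The latter prove exponential convergence to a stationary solution when the cost is strongly monotone in the distribution and the Bellman operator satisfies a quadratic concavity estimate.

Path costs on a network need not be strongly monotone, because different path flows can produce the same link flow. WYL therefore work with link flows and draw strong monotonicity from the Bureau of Public Roads (BPR) formula. Their estimate of the boundary terms assumes that the initial link flow is not already close to the stationary one, which is where the day-$0$ alternative comes from.

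The model and both equilibrium concepts below are due to WYL, whose results we number as in the arXiv version. The bounds in Appendix A.1 appear in these two papers and are reproved here. Our existence proofs are compact forms of their fixed-point arguments.

### 2.2 Turnpike Estimates

Closeness to a stationary state away from both ends of a horizon is known as the turnpike property. The pairing $A_n$ and its monotonicity come from Lasry and Lions (2007). They underlie the continuous-time results of Cardaliaguet et al. (2012), Cardaliaguet and Porretta (2019), and Cirant and Porretta (2021). Cardaliaguet and Porretta, for instance, exploit a monotone and bounded duality quantity for the linearized system and then treat the nonlinear system as a perturbation. Cohen and Zell (2023) also pass through a linear system, in a continuous-time model with finitely many states.

The idea of bounding a monotone quantity by its own rate of change is used by Cirant and Mészáros (2024) under displacement monotonicity. Cirant and De Bernardi (2026) and Aihara and Makida (2026) obtain local turnpike estimates by adding a squared distance between densities to the pairing. Wang and Yan (2026) add a relative entropy.

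Our proof of Proposition 5 is a discrete version of this modified-energy device, combined with Doeblin's classical contraction estimate. Proposition 4 needs neither of them, nor any linearization. In the logit model, the policy gap alone bounds the unmodified pairing.

## 3. Model

### 3.1 Model Setting

Days are indexed by $n=0,\dots,N$, with $N\ge1$. There are $M$ travel choices, forming a set $\mathcal S$, and finitely many commuter types. Type $i$ has a nonempty choice set $\mathcal S^i\subseteq\mathcal S$, a population share $\rho_i>0$, a congestion weight $w_i>0$, and a dispersion parameter $\theta^i>0$.

The distribution of type $i$ on day $n$ is a probability vector $\mu_n^i$ on $\mathcal S^i$, extended by zero to $\mathcal S$. We write $\mu_n=(\mu_n^i)_i$ and call $\nu_n=\sum_i w_i\rho_i\mu_n^i$ the aggregate distribution. A commuter who uses $s$ on day $n$ and selects $a$ for the next day pays a travel cost $f_n^i(s,\nu_n)$, a switching cost $d^i(s,a)\in\mathbb R$, and an entropy term that produces logit choices.

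### 3.2 Individual Behavior

Given the next day's value function $V$, the Bellman operator and the optimal policy are

$$
\mathcal G_\nu^{n,i}V(s)=f_n^i(s,\nu)-\frac1{\theta^i}\ln\sum_{b\in\mathcal S^i}e^{-\theta^i(d^i(s,b)+V(b))},
\qquad
\pi^i[V](a|s)=\frac{e^{-\theta^i(d^i(s,a)+V(a))}}{\sum_{b\in\mathcal S^i}e^{-\theta^i(d^i(s,b)+V(b))}} .
\tag{1}
$$

Taking the logarithm of the policy gives, for every pair $s,a\in\mathcal S^i$,

$$
\mathcal G_\nu^{n,i}V(s)-V(a)=f_n^i(s,\nu)+d^i(s,a)+\frac1{\theta^i}\ln\pi^i[V](a|s).
\tag{2}
$$

The best response to $(\mu_0,\dots,\mu_N)$ is found by backward recursion:

$$
V^i_{N+1}=0,\qquad V_n^i=\mathcal G_{\nu_n}^{n,i}V_{n+1}^i,\qquad \pi_n^i=\pi^i[V_{n+1}^i]\qquad(0\le n\le N).
\tag{3}
$$

### 3.3 Population Behavior

A policy $\pi$ moves a distribution $\mu$ to the distribution $\mu\pi$ given by $(\mu\pi)(a)=\sum_s\mu(s)\pi(a|s)$.

## 4. Multiday User Equilibrium

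### 4.1 Definition

**Definition 1.** A sequence of distributions, together with its best response (3), is an *MUE* if, for every type $i$,

$$\mu_0^i=\mu_N^i,\qquad \mu_{n+1}^i=\mu_n^i\pi_n^i\quad(0\le n<N).$$

**Assumption 1.** Each travel cost $f_n^i(s,\nu)$ is continuous in $\nu$.

**Proposition 1** (WYL, Proposition 1). *Under Assumption 1, an MUE exists for every $N\ge1$.*

### 4.2 Route Choices

In the route choice model, $\mathcal S$ is a set of paths with link-path incidence matrix $\Delta$, and the total demand is $\xi>0$. An aggregate distribution $\nu$ determines the link flow and the path travel times

$$x=\xi\Delta\nu,\qquad f(s,\nu)=\sum_l\Delta_{ls}\,t_l(x_l),$$

where $t_l$ is the travel time on link $l$. Without tolls, type $i$ pays $f^i(s,\nu)=\kappa_if(s,\nu)$ every day, where $\kappa_i>0$ is its value of time. Following WYL, we use this as the *route choice model with constant supply*.

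**Assumption 2.** Each $t_l$ is continuous.

**Assumption 3.** Each $t_l$ is strictly increasing.

Assumption 2 implies Assumption 1.

## 5. System Patterns under Constant Supply

From now on the travel costs do not depend on the day, and we write $f^i$ and $\mathcal G^i_\nu$.

### 5.1 Between-day Variations

Inertia prevents an MUE from being exactly stationary, and the last three days already reveal this.

**Proposition 2** (cf. WYL, Proposition 5). *Let supply be constant, $N\ge2$, and $d^i(s,a)=\epsilon^i\mathbf 1_{s\ne a}$ with $\epsilon^i>0$ for all $i$. Suppose that, when every type is spread uniformly over its choices, some type has two choices with different travel costs. Then no MUE satisfies $\mu_{N-2}=\mu_{N-1}=\mu_N$.*

### 5.2 Asymptotic Pattern

#### 5.2.1 Stationary multiday user equilibrium

**Definition 2.** A family $(\bar V^i,\bar\mu^i)_i$, with aggregate distribution $\bar\nu$ and policies $\bar\pi^i=\pi^i[\bar V^i]$, is an *s-MUE* if there are constants $\bar\lambda^i$ such that

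$$\mathcal G^i_{\bar\nu}\bar V^i=\bar V^i+\bar\lambda^i,\qquad \bar\mu^i\bar\pi^i=\bar\mu^i\qquad\text{for all }i.$$

Value functions that differ by a constant are identified.

**Proposition 3** (cf. WYL, Proposition 6). *Under constant supply and Assumption 1, an s-MUE exists.*

#### 5.2.2 Emergence of the s-MUE

The main result follows. The switching costs $d^i$ are arbitrary, and $\|\cdot\|$ is any fixed norm on link flows.

**Proposition 4.** *Consider the route choice model with constant supply under Assumptions 2 and 3, and let $\bar x$ be the link flow of an s-MUE. For every $\delta>0$ there is an integer $K$ such that the link flows $x_n$ of every MUE, for every horizon $N$, satisfy*

$$\|x_n-\bar x\|<\delta\qquad\text{whenever }K\le n\le N-K.$$

*In particular, on the horizon $\{0,\dots,2k-1\}$ with $k>K$, the link flow on day $k$ is $\delta$-close to $\bar x$.*

The last sentence implies Proposition 9 of WYL. In traffic terms, link flows depart from $\bar x$ by $\delta$ or more only on a bounded number of days around the turn of the cycle, however long the cycle is.

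One further estimate yields a rate, covers the path flows of each type, and admits links with constant travel time.

**Proposition 5.** *Consider the route choice model with constant supply, and let every $t_l$ be continuous and nondecreasing. Then the s-MUE is unique. Moreover, there are constants $R>0$ and $r\in(0,1)$, independent of $N$, such that every MUE satisfies*

$$
\|\mu_n^i-\bar\mu^i\|_1^2+\max_{s\in\mathcal S^i}\|\pi_n^i(\cdot|s)-\bar\pi^i(\cdot|s)\|_1^2\ \le\ R\,(r^n+r^{N-n})
$$

*for all types $i$ and all $0\le n\le N$.*

## 6. Conclusion and Future Work

For route choice with constant supply, the emergence of the s-MUE comes from using identity (2) twice. Summed over all pairs of consecutive choices, it shows that the pairing decreases by at least a multiple of the squared policy gap. With the first choice held fixed, it shows that the policy gap bounds the pairing.

Two limitations remain. Our constants depend on the smallest logit probability and deteriorate as the dispersion parameters grow. The convergence proofs also use monotone congestion costs, so they do not settle the asymptotics of departure time choice, which WYL leave open.

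## Appendix. Proofs of the Main Results

The proof of Proposition 4 consists of Sections A.1 and A.4.

### A.1 Uniform Bounds

Suppose that supply is constant and Assumption 1 holds. The aggregate distributions form a compact set, so there is $C>0$ with $|f^i|\le C$ and $|d^i|\le C$ for all $i$.

By (1), $\mathcal G_\nu^iV(s)$ lies within $2C$ of $-\frac1{\theta^i}\ln\sum_be^{-\theta^iV(b)}$, which does not depend on $s$. Hence, for every $V$,

$$\max_s\mathcal G_\nu^iV(s)-\min_s\mathcal G_\nu^iV(s)\le4C. \tag{4}$$

Every value function of an MUE or an s-MUE therefore varies by at most $4C$ across states. By (1), all entries of its policies are at least

$$\omega:=M^{-1}e^{-6C\max_i\theta^i}\in(0,1).$$

Each distribution, including $\mu_0^i=\mu_N^i$, is an average of rows of such a policy. Thus

$$\pi_n^i(a|s),\ \ \bar\pi^i(a|s),\ \ \mu_n^i(s),\ \ \bar\mu^i(s)\ \in[\omega,1]\qquad(s,a\in\mathcal S^i). \tag{5}$$

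### A.2 Proofs of Propositions 1 and 3

Brouwer's theorem states that a continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.

For Proposition 1, apply it on a product of simplices to

$$(\mu_0^i,\dots,\mu_N^i)_i\ \longmapsto\ (\mu_N^i,\ \mu_0^i\pi_0^i,\ \dots,\ \mu_{N-1}^i\pi_{N-1}^i)_i ,$$

where the policies are given by (3). The map is a finite composition of continuous maps, and its fixed points are exactly the MUEs.

For Proposition 3, let each $V^i$ range over $[0,4C]^{\mathcal S^i}$ and each $\mu^i$ over its simplex, with aggregate distribution $\nu$. By (4), the continuous map

$$(V^i,\mu^i)_i\ \longmapsto\ \Big(\mathcal G_\nu^iV^i-\min_s\mathcal G_\nu^iV^i(s),\ \ \mu^i\pi^i[V^i]\Big)_i$$

sends this set into itself. Any fixed point is an s-MUE. ∎

### A.3 Proof of Proposition 2

Suppose that $\mu_{N-2}=\mu_{N-1}=\mu_N$, with aggregate distribution $\nu$. Fix a type and drop its index. Let $\mu$ be its distribution on these days and $F$ its vector of travel costs. All entries of $\mu$ are positive, because $\mu=\mu\pi_{N-1}$.

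We first use the standard uniqueness argument for scaling a matrix to given marginals (cf. Sinkhorn 1967). By (2),

$$\frac1\theta\ln\frac{\pi_{N-2}(a|s)}{\pi_{N-1}(a|s)}=(V_{N-2}-V_{N-1})(s)-(V_{N-1}-V_N)(a).$$

Multiply by $\mu(s)[\pi_{N-2}(a|s)-\pi_{N-1}(a|s)]$ and sum over $s$ and $a$. The multiplier has zero row and column sums, so the right side sums to zero. Every term on the left is nonnegative and vanishes only if the two probabilities agree. Hence $\pi_{N-2}=\pi_{N-1}$, and so $V_{N-1}-V_N$ is constant.

Next, for any $V$,

$$\sum_be^{-\theta(d(s,b)+V(b))}=(1-e^{-\theta\epsilon})e^{-\theta V(s)}+e^{-\theta\epsilon}\sum_be^{-\theta V(b)} .$$

Thus $\mathcal G_\nu V-F$ is constant if and only if $V$ is constant. Since $V_{N+1}=0$, the function $V_N-F$ is constant, and therefore so is $V_{N-1}-F$. The same equivalence now shows that $V_N$ is constant, and hence $F$ is constant.

Because $V_N$ is constant, $\pi_{N-1}(a|s)=\tau\mathbf 1_{a=s}+(1-\tau)/|\mathcal S^i|$ for some $\tau<1$. The equation $\mu=\mu\pi_{N-1}$ then forces $\mu$ to be uniform. So every type is spread uniformly and faces equal costs on all its choices, contrary to the hypothesis. ∎

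### A.4 Proof of Proposition 4

Fix an MUE and an s-MUE. Measure their difference on day $n$ by

$$
u_n^i=\theta^i(V_n^i-\bar V^i),\qquad h_n^i(s,a)=\ln\frac{\pi_n^i(a|s)}{\bar\pi^i(a|s)},\qquad p_n=\max_{i,s,a}|h_n^i(s,a)|,\qquad g_n=\max_i\|\mu_n^i-\bar\mu^i\|_1 .
$$

Note that $g_n\le2$, and that $p_n\le\ln(1/\omega)$ by (5). With the weights $m_i=\xi w_i\rho_i/(\kappa_i\theta^i)$, define

$$
A_n=\sum_im_i\langle u_n^i,\ \mu_n^i-\bar\mu^i\rangle,\qquad D(x)=\sum_l\big(t_l(x_l)-t_l(\bar x_l)\big)(x_l-\bar x_l).
$$

The constants $\alpha=\omega^2\min_im_i$ and $\beta=\sum_im_i$ depend neither on $N$ nor on the two equilibria.

**Lemma 1.** *In the route choice model with constant supply, under Assumption 2, for $0\le n<N$,*

$$|A_{n+1}|\le\beta\,p_n\,g_{n+1},\qquad A_n-A_{n+1}\ge D(x_n)+\alpha p_n^2 . \tag{6}$$

*Proof.* Fix a type and drop its index. Subtracting (2) for the s-MUE from (2) for the MUE gives

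$$u_n(s)-u_{n+1}(a)=\theta\bar\lambda+\theta\kappa\,[f(s,\nu_n)-f(s,\bar\nu)]+h_n(s,a). \tag{7}$$

First hold $s$ fixed. Then (7) says that $u_{n+1}$ equals $-h_n(s,\cdot)$ plus a constant. The entries of $\mu_{n+1}-\bar\mu$ sum to zero, so $|\langle u_{n+1},\mu_{n+1}-\bar\mu\rangle|\le p_ng_{n+1}$. Summing over types with weights $m_i$ proves the first inequality.

Now multiply (7) by $q(s,a)=\mu_n(s)\pi_n(a|s)-\bar\mu(s)\bar\pi(a|s)$ and sum over $s$ and $a$. The marginals of $q$ are $\mu_n-\bar\mu$ and $\mu_{n+1}-\bar\mu$, and its total is zero. Hence

$$
\langle u_n,\mu_n-\bar\mu\rangle-\langle u_{n+1},\mu_{n+1}-\bar\mu\rangle
=\theta\kappa\,\langle f(\cdot,\nu_n)-f(\cdot,\bar\nu),\ \mu_n-\bar\mu\rangle+\sum_{s,a}q\,h_n .
\tag{8}
$$

For each $s$, the sums $\sum_a\pi_n(a|s)h_n(s,a)$ and $-\sum_a\bar\pi(a|s)h_n(s,a)$ are relative entropies, so they are nonnegative. They enter $\sum q\,h_n$ with the coefficients $\mu_n(s)\ge\omega$ and $\bar\mu(s)\ge\omega$. Therefore

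$$\sum_{s,a}q\,h_n\ \ge\ \omega\sum_{s,a}\big[\pi_n(a|s)-\bar\pi(a|s)\big]h_n(s,a)\ \ge\ \omega^2\sum_{s,a}h_n(s,a)^2 .$$

The last step uses (5) and the mean value theorem, by which $y-z=\zeta\ln(y/z)$ for some $\zeta$ between $y$ and $z$.

Finally, sum (8) over types with weights $m_i$. The entropy terms contribute at least $\alpha p_n^2$, and the cost terms add up to $\xi\langle f(\cdot,\nu_n)-f(\cdot,\bar\nu),\nu_n-\bar\nu\rangle=D(x_n)$. ∎

We can now prove the proposition. Put $B=2\beta\ln(1/\omega)$ and $c=\alpha/(4\beta^2)$. By (6), for $0\le n<N$ we have $|A_{n+1}|\le2\beta p_n\le B$ and

$$A_n-A_{n+1}\ \ge\ D(x_n)+cA_{n+1}^2 . \tag{9}$$

Since $D\ge0$, the sequence $A_n$ is nonincreasing. Summing (9) over $1\le n<N$ gives

$$\sum_{j=2}^NA_j^2\le 2B/c .$$

By monotonicity, $A_j^2$ is the smallest of $A_2^2,\dots,A_j^2$ when $A_j\ge0$, and the smallest of $A_j^2,\dots,A_N^2$ when $A_j<0$. Let $K\ge2$ and $K\le n\le N-K$. For $j=n$ and $j=n+1$, both lists have at least $K-1$ terms, so $(K-1)A_j^2\le2B/c$. By (9),

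$$D(x_n)\ \le\ A_n-A_{n+1}\ \le\ 2\sqrt{\frac{2B}{c\,(K-1)}} . \tag{10}$$

By Assumptions 2 and 3, $D$ is continuous on the compact set of feasible link flows and is positive except at $\bar x$. Hence there is $\eta>0$ such that $D(x)\ge\eta$ for every feasible $x$ with $\|x-\bar x\|\ge\delta$. Choose $K$ so that the right side of (10) is less than $\eta$. This choice depends neither on $N$ nor on the MUE, which proves the first claim.

For the second claim, $N=2k-1$ and $k>K$ give $K\le k\le N-K$. ∎

### A.5 Proof of Proposition 5

Fix an s-MUE, which exists by Proposition 3, and keep the notation of Section A.4. Lemma 1 applies, and $D\ge0$ because the $t_l$ are nondecreasing. For each type and $0\le n<N$,

$$\mu_{n+1}-\bar\mu=(\mu_n-\bar\mu)\bar\pi+\mu_n(\pi_n-\bar\pi).$$

The first term is unchanged if $\omega$ is subtracted from every entry of $\bar\pi$, and the resulting matrix is nonnegative with row sums at most $1-\omega$. For the second term, the mean value theorem gives $|\pi_n-\bar\pi|\le(\pi_n+\bar\pi)|h_n|$ entrywise. Therefore

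$$\|\pi_n(\cdot|s)-\bar\pi(\cdot|s)\|_1\le2p_n,\qquad g_{n+1}\le(1-\omega)g_n+2p_n , \tag{11}$$

where the first inequality also holds for $n=N$.

By convexity of the square, $g_{n+1}^2\le(1-\omega)g_n^2+4p_n^2/\omega$. Multiplying by $1+\omega\le2$ and rearranging gives

$$g_n^2-g_{n+1}^2\ \ge\ \omega g_{n+1}^2-8p_n^2/\omega .$$

Set $\gamma=\alpha\omega/16$, $\sigma=\gamma\omega/(\beta+\gamma)\in(0,1)$, and $L_n=A_n+\gamma g_n^2$. The two inequalities in (6) yield

$$L_n-L_{n+1}\ \ge\ \tfrac\alpha2p_n^2+\gamma\omega g_{n+1}^2\ \ge\ \gamma\omega\,(p_n^2+g_{n+1}^2)\ \ge\ \sigma|L_{n+1}| . \tag{12}$$

Let $r=1/(1+\sigma)$, so that $1-\sigma\le r<1$. By (12), both $L_{n+1}\le rL_n$ and $L_n\ge(1-\sigma)L_{n+1}$. Iterate the first bound forward from day $1$ and the second backward from day $N$. Since $|L_1|$ and $|L_N|$ are at most $B':=B+4\gamma$, we obtain

$$-B'r^{N-n}\le L_n\le B'r^{n-1}\qquad(1\le n\le N).$$

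Substituting into (12) gives

$$p_n^2+g_{n+1}^2\ \le\ \frac{B'}{\gamma\omega}\big(r^{n-1}+r^{N-n-1}\big)\qquad(1\le n<N).$$

The remaining quantities $g_0,g_1,p_0,p_N$ are bounded independently of $N$, and $r^n+r^{N-n}\ge r$ for $n\in\{0,1,N\}$. Together with the first inequality in (11), this proves the stated estimate for a suitable $R$.

For uniqueness, use Proposition 1 to choose one MUE for each $N$. By the estimate, its distributions and policies on day $\lfloor N/2\rfloor$ converge to those of whichever s-MUE was fixed. All s-MUEs therefore share the same $\bar\mu^i$ and $\bar\pi^i$. By (2) with $s$ fixed, $\bar\pi^i$ determines $\bar V^i$ up to a constant. ∎
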